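\documentclass[reprint,aip,cha]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\e}{{\rm e}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Resetting-induced chaos in the McKean and FitzHugh--Nagumo models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that stochastic resetting can make a planar relaxation oscillator chaotic. The fast variable is reset at Poisson rate $r$ to a point on the outer side of a fold of the fast nullcline, and the timescale ratio $\ep$ is small. Let $\theta$ be the ratio of the slow speeds after and before the jump at that fold. Every McKean or FitzHugh--Nagumo model in the relaxation regime has a fold with $\theta>1$. If $r\gg\ep$ but resets are rare on the timescale of the passage through the fold, then the Lyapunov exponent satisfies $\lambda/r\to(\log\theta)/(1+\theta)$, although the averaged slow equation is contracting. For $\theta>1$ we also determine where chaos ends. In the McKean model it gives way to global synchronization at a sharp, explicit rate of order $1/\log(1/\ep)$, and we obtain the limiting exponent in closed form below that rate. For quadratic folds, which include the FitzHugh--Nagumo model and a class of two-variable conductance-based models, the transition occurs at rates of order $\ep^{1/3}$ and has a universal scaling limit built from Airy functions. These results concern the non-diffusive case. In the McKean model, positivity of the exponent persists under sufficiently weak diffusion.
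\end{abstract}

\maketitle

\noindent{\bf Resetting erases information about initial conditions, and it is known to suppress chaos and to promote synchrony. When the fast variable of a neuron model is reset frequently, averaging predicts that the slow variable settles at a stable fixed point. We show that a slow variable which appears to have settled can be chaotic. Resetting holds a relaxation oscillator near a fold of its nullcline, where each spike multiplies a small perturbation by a ratio of two slow speeds. If this ratio exceeds one, two distinct copies that receive the same resets fail to synchronize. Order returns when resets are frequent enough to interrupt the passage through the fold. The rate at which this happens scales differently for piecewise-linear and smooth nullclines.}

\section{Introduction}

A process that is returned to a prescribed state at Poisson times typically reaches a nonequilibrium stationary state (NESS) \cite{EM,EMS}. For a nonlinear dynamical system one also wants to know how nearby trajectories behave in this state. Studies of resetting have mainly found stabilizing effects. Resetting the full state reduces the growth of perturbations in chaotic maps and halts it above a critical rate \cite{AK}. Resetting all or part of a population of oscillators can synchronize it \cite{LCA,SG,MCG}.

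Bressloff \cite{B} introduced resetting of the fast variable of a slow--fast system and applied it to the FitzHugh--Nagumo (FN) model. Swaby and Bressloff \cite{SB} treated the piecewise-linear McKean model \cite{McK}, with and without diffusion. Two regimes emerge from this work. If the resetting rate $r$ is comparable to the timescale ratio $\ep$, the system switches randomly between branches of the fast nullcline. If $r$ is of order one, an averaged equation drives the slow variable to a stable fixed point. Simulations suggest that averaging applies whenever $r\gg\ep$ \cite{B}, and that the two models behave alike \cite{SB}. This leaves open what lies between the two regimes, whether stability of the averaged equation implies stability of trajectories, and what carries over to conductance-based models.

We answer these questions for relaxation oscillators that are reset to the outer side of a fold. The mechanism is as follows. The slow variable descends to the fold at speed $\ep A$, the fast variable jumps, and the slow variable then rises at speed $\ep B$ until the next reset. A perturbation $\delta$ delays the jump by $\delta/(\ep A)$ and so becomes $-\theta\delta$, where $\theta=B/A$. A fraction $1/(1+\theta)$ of the inter-reset intervals contain a jump. This suggests a Lyapunov exponent $r(\log\theta)/(1+\theta)$, which is positive if $\theta>1$. A proof has to deal with two effects. The true reset-to-reset map is continuously differentiable, so its slope vanishes somewhere between the values $1$ and $-\theta$. The jump is also delayed at the fold, and this delay determines where chaos ends. The outcome is Theorem \ref{main}.

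Several ingredients have precedents. Chaos governed by a ratio of slopes is familiar from idealized, periodically clocked circuits \cite{TMC,Deane}. Ratios of slow speeds also govern the phase response of relaxation oscillators \cite{SK,Izh}. The closest work on random forcing is that of Nakao, Arai and coworkers \cite{Nakao,AN}. Using phase reduction and simulation, they showed that strong common Poisson impulses can desynchronize oscillators, including the FN model, provided that the orbit relaxes between impulses. Parts (a) and (b) of Theorem \ref{main} agree with a formal application of that method. We prove them for the full system, and parts (c) and (d) treat the rates at which the fold delay becomes decisive. Rigorous results on chaos in forced planar oscillators exist for periodic forcing \cite{GWY} and for shear with white noise \cite{CE,BCLR}. We know of no earlier one for stochastic resetting.

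In Sect. II we define the models and the exponent and state the main result. In Sect. III we estimate the derivative of the flow between resets. Intermediate, fast and slow resetting are analyzed in Sects. IV, V and VI, respectively. Weak diffusion is added in Sect. VII.

\section{Relaxation oscillators with resetting}

\subsection{Deterministic model}

We study the system
\begin{equation}
\dot v=u:=f(v)-w,\qquad \dot w=\ep g(v,w),
\label{ode}
\end{equation}
where $g(v,w)=b(v)-\gamma(v)w$. The McKean and FN models have $g=v-\gamma w$ with constant $\gamma>0$, and $f$ is piecewise linear or cubic, respectively. A constant input is absorbed into $f$. A conductance-based equation $\dot V=j_0(V)-j_1(V)w$ with $j_1>0$ and one slow gate $w$, such as the Morris--Lecar model \cite{ML}, takes this form in the coordinate $dv=dV/j_1(V)$.

We make the following assumptions on a compact rectangle $\mathcal R=[v_1,v_2]\times\I$.

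(H1) There are folds $a_-<a_+$ in $(v_1,v_2)$. The function $f$ is continuous, and is $C^2$ on each of the three closed subintervals. It satisfies $f'>0$ on $(a_-,a_+)$ and $f'<0$ outside $[a_-,a_+]$. The values $w_\pm=f(a_\pm)$ are interior to $\I$, and $\I\subset(f(v_2),f(v_1))$.

(H2) The functions $b,\gamma$ are $C^2$, with $\gamma>0$ and $g_v:=\partial_vg>0$ on $\mathcal R$. The system is in the relaxation regime, that is, $g(a_-,w_-)<0<g(a_+,w_+)$.

(H3) The reset point satisfies $v_1<v_r<a_-$, and $g(v_r,w_c)=0$ for some $w_c$ interior to $\I$.

It follows that $w_c<w_-$. For McKean and FN models in the relaxation regime with $v_r<a_-$, any sufficiently large $\I$ is allowed.

Let $v_\pm(w)$ be the outer branches of the nullcline $w=f(v)$. The slow velocities $F_\pm(w)=g(v_\pm(w),w)$ are strictly decreasing, with $F_-<0<F_+$. Set
\begin{equation}
A=-F_-(w_-),\quad B=F_+(w_-),\quad \theta=B/A .
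\end{equation}
Resetting to $v_r>a_+$ is covered by the reflection $(v,w)\to(-v,-w)$, which replaces $\theta$ by $|F_-(w_+)|/F_+(w_+)$. Since $F_++F_-$ is strictly decreasing, \emph{at least one of these two ratios exceeds one}.

We consider two types of fold at $a_-$, each with a delay time $L$. At a \emph{corner}, $f$ is locally linear on either side, with slopes $m_-<0<m_0$, and
\begin{equation}
L=\Big(\frac1{|m_-|}+\frac1{m_0}\Big)\log\frac1\ep .
\end{equation}
At a \emph{quadratic fold}, $f$ is $C^2$ near $a_-$ with $f''(a_-)=2k>0$, and
\begin{equation}
L=(kA\ep)^{-1/3}.
\end{equation}

Throughout, $\ep$ is sufficiently small. Unless stated otherwise, $c$ and $C$ are positive constants that do not depend on $\ep$, $r$, time or the initial point, and $x\asymp y$ means $cy\le x\le Cy$.

The singular trajectory from $(v_r,w)$ moves horizontally to the left branch if $w>w_-$ and to the right branch if $w\le w_-$. It then follows the slow flows $F_\pm$ and jumps horizontally at the folds. We use the classical description of relaxation oscillations \cite{MR}: as $\ep\to0$, uniformly in $w\in\I$, the solution stays within $o(1)$ of the singular trajectory and traverses its successive pieces in their singular slow times, each up to an error $o(1)$.

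This description needs no smoothness at the folds. Away from them it is Tikhonov's theorem. In a small flat box around the lower fold we have $\dot w\le-c\ep$, so the solution leaves after a slow time at most of the order of the height of the box. It cannot cross $v=a_-$ rightwards while $w>w_-$. It therefore leaves through the bottom, or through the right side with $w\le w_-$. In both cases $u$ is bounded below and the jump takes a bounded time. The upper fold is treated in the same way.

The solution also remains in $\mathcal R$. The vertical sides point inwards, and the horizontal sides are approached only at the start of the motion, when $g$ has the inward sign. We record three further consequences.

(R1) $|u|+|g|\ge c$ along the solution.

(R2) Successive zeros of $g$ are at least $c/\ep$ apart.

(R3) For each $s>0$ there is $c_s>0$ such that, for small $\ep$, $\int_t^{t'}f'(v)\,dt\le-c_s(t'-t)$ whenever $t'-t\ge s/\ep$.

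Indeed, on the singular trajectory $u$ vanishes only on the outer branches, where $g\neq0$. Since $\dot g=g_vu-\ep\gamma g$, each jump contains at most one zero of $g$. Finally, $f'<0$ on the singular trajectory except at isolated slow times.

\subsection{Stochastic model and Lyapunov exponent}

Now reset $v$ to $v_r$ at times $0=t_0<t_1<\cdots$, where the intervals $\tau_n=t_{n+1}-t_n$ are independent and exponential with rate $r$. We write $\tau$ for a generic interval. Let $\Phi_t(w)$ be the slow component of the solution of Eq. (\ref{ode}) from $(v_r,w)$. The values $w_n=w(t_n)$ form a Markov chain on $\I$,
\begin{equation}
w_{n+1}=\Phi_{\tau_n}(w_n).
\end{equation}
The folds are not equilibria, so a solution spends zero time on the lines $v=a_\pm$. Hence $\Phi_t$ is $C^1$, and $\eta(t)=\partial_w\Phi_t(w)$ solves
\begin{equation}
\dot\xi=f'(v)\xi-\eta,\qquad \dot\eta=\ep(g_v\xi-\gamma\eta),
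\label{var}
\end{equation}
with $(\xi,\eta)(0)=(0,1)$. Another solution is $(u/\ep,g)$. Difference quotients of two trajectories solve the same system with coefficients averaged over the segment joining them. They depend continuously on the two initial points, including on the diagonal.

\begin{lemma}\label{angle}
Consider a nonzero solution of any system of the form (\ref{var}) with coefficients bounded by $C$ and $g_v\ge c$. Write $\eta=R\sin\phi$ and $\ep\xi=R\cos\phi$. Then $|\dot R|\le CR$, and for every $p\ge1$,
\[
\E\big|\log|\sin\phi(\tau)|\big|^p\le C_p(1+r).
\]
\end{lemma}

\begin{proof}
The system for $(\ep\xi,\eta)$ has bounded coefficients, and $\dot\phi=g_v\cos^2\phi+O(|\sin\phi|)$. Thus $|\dot\phi|\le C$, and $\dot\phi\ge c$ when $|\sin\phi|$ is small. In any unit time interval the set $\{|\sin\phi|\le s\}$ therefore has measure at most $Cs$, so the integral of $|\log|\sin\phi||^p$ is bounded. Now sum over the intervals $[j,j+1]$ with weights $r\e^{-rj}$.
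\end{proof}

The next statement is a version of a familiar dichotomy for stochastic flows \cite{Bax}. We include a proof because our maps need not be invertible.

\begin{proposition}\label{dich}
Under (H1)--(H3), the chain has a unique stationary law $\pi$. For every $w_0\in\I$, almost surely,
\begin{equation}
\lim_{n\to\infty}\frac1{t_n}\log\Big|\frac{\partial w_n}{\partial w_0}\Big|
=\lambda:=r\,\E_\pi\log|\eta(\tau)| .
\label{lam}
\end{equation}
Let $w_n,w_n'$ start at distinct points of $\I$ and receive the same resets. If $\lambda<0$, then $|w_n-w_n'|\to0$ exponentially, almost surely. If $\lambda>0$, there is $\delta=\delta(\ep,r)>0$ such that $\limsup|w_n-w_n'|\ge\delta$ almost surely.
\end{proposition}

\begin{proof}
Here constants may depend on $\ep$ and $r$. For small $t$ we have $\partial_w\Phi_t=1-\ep\gamma(v_r)t+O(t^2)$ and $\Phi_t(w_c)=w_c+O(t^2)$. A long run of intervals $\tau_n\in[t,2t]$, which has positive probability, therefore maps all of $\I$ into an $O(t)$ neighborhood of $w_c$. Also $\partial_t\Phi_t(w_c)>0$ for small $t>0$, so the transition laws from points near $w_c$ share a density component. This is Doeblin's condition. It gives a unique $\pi$, uniform geometric convergence in total variation, and the strong law from every initial point \cite{MT}.

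Let $\ell(w,w')=\E\log|(\Phi_\tau(w)-\Phi_\tau(w'))/(w-w')|$, with the derivative used on the diagonal. By Lemma \ref{angle} the logarithm has a uniformly bounded second moment. Hence $\ell$ is continuous on $\I^2$, and
\[
\log|w_n-w_n'|-\sum_{j<n}\ell(w_j,w_j')
\]
is a martingale whose increments have bounded conditional variance. It is therefore $o(n)$ almost surely. The same argument for derivatives gives Eq. (\ref{lam}).

Suppose that $\lambda\ne0$. Choose $\delta$ so that $|\ell(w,w')-\ell(w,w)|\le|\lambda|/2r$ when $|w-w'|\le\delta$. If $\lambda>0$, a distance that eventually stays below $\delta$ must grow exponentially, which is impossible.

If $\lambda<0$, let $\psi(w)=\sum_{n\ge0}[\E_w\ell(w_n,w_n)-\lambda/r]$, which is bounded. Until the distance exceeds $\delta$, the process $\log|w_n-w_n'|+\psi(w_n)$ has drift at most $\lambda/2r$ and increments of bounded conditional variance. By Kolmogorov's inequality on dyadic time blocks, a sufficiently close pair stays within $\delta$ and converges exponentially with probability at least $1/2$. A run of short intervals makes any pair that close. The probability of exponential convergence is thus bounded below uniformly over pairs, and equals one by L\'evy's zero--one law.
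\end{proof}

Since the resets are Poissonian, $\pi$ is also the NESS of the slow variable. We call the dynamics \emph{chaotic} if $\lambda>0$.

\subsection{Main result}

For $\rho>0$ and $w\in[w_-,w_+]$ define
\begin{equation}
p_\pm(w)=\frac{J_0}{|F_\pm(w)|}\exp\Big(-\rho\int_{w_-}^w\frac{dz}{F_+(z)}\Big),
\label{ppm}
\end{equation}
where $J_0$ normalizes $p_++p_-$. These are the branch densities of Ref.~\onlinecite{SB} in the case where every reset leads to the left branch.

\begin{theorem}\label{main}
Assume (H1)--(H3), with a corner or a quadratic fold at $a_-$. Let $\ep\to0$ with $r=r(\ep)$.

(a) If $r/\ep\to\rho\in(0,\infty)$, then
\begin{equation}
\frac\lambda r\to\int_{w_-}^{w_+}p_+(w)\log\frac{F_+(w)}{|F_-(w)|}\,dw .
\label{slow}
\end{equation}

(b) If $r/\ep\to\infty$ and $rL\to0$, then
\begin{equation}
\frac\lambda r\to\frac{\log\theta}{1+\theta}.
\end{equation}

(c) At a corner, if $rL\to\kappa\in(0,\log(1+\theta))$, then
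\begin{equation}
\frac\lambda r\to\frac{\log\theta}{\theta}\Big(\e^{-\kappa}-\frac1{1+\theta}\Big).
\label{corner}
\end{equation}
If $\liminf rL>\log(1+\theta)$, then $\lambda<0$ for small $\ep$.

(d) At a quadratic fold, if $rL\to\kappa\in(0,\infty)$, then $\lambda/r$ converges to a limit that depends only on $\kappa$ and $\theta$, given by Eqs. (\ref{Theta}) and (\ref{Lambda}). If $rL\to\infty$, then $\lambda<0$ for small $\ep$.
\end{theorem}

\begin{corollary}\label{cor}
Assume in addition that $\theta>1$. There are positive constants $\rho_1,\kappa_1,\kappa_2$ with the following properties. At a corner, set
\begin{equation}
r_c=\frac{m_0|m_-|}{m_0+|m_-|}\,\frac{\log(1+\theta)}{\log(1/\ep)} .
\label{rc}
\end{equation}
For each $\delta\in(0,1)$ and all small $\ep$,
\begin{align*}
\lambda&>0\quad\text{if }\rho_1\ep\le r\le(1-\delta)r_c,\\
\lambda&<0\quad\text{if }r\ge(1+\delta)r_c .
\end{align*}
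At a quadratic fold, for all small $\ep$, we have $\lambda>0$ if $\rho_1\ep\le r\le\kappa_1\ep^{1/3}$ and $\lambda<0$ if $r\ge\kappa_2\ep^{1/3}$.
\end{corollary}

\begin{proof}
The limit (\ref{slow}) tends to $(\log\theta)/(1+\theta)$ as $\rho\to\infty$. Choose $\rho_1$ so that it is positive for $\rho\ge\rho_1$. A failure of any assertion would then give a sequence $(\ep,r)$ with a subsequence that contradicts Theorem \ref{main}.
\end{proof}

For comparison, the averaged equation of the McKean and FN models is $\dot w=\ep(\E[v|w]-\gamma w)$, where the mean is taken in the NESS of the fast variable at frozen $w$ \cite{B,SB}. This mean decreases with $w$ by scalar comparison. The averaged equation is therefore contracting at every rate $r$, including throughout the chaotic range.

As an example, take the oscillatory McKean model of Ref.~\onlinecite{SB}, with folds at $\pm0.35$, outer slopes $-2$, $m_0=1.14$, $\gamma=0.5$ and zero input. For any $v_r<-0.35$ we find $\theta\approx6.30$. The limit in (b) is about $0.25$, and $r_c\approx1.44/\log(1/\ep)$.

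\section{Analysis of a single inter-reset interval}

\subsection{Passage through the fold}

Fix a section $v=v_s$ with $a_+<v_s<v_+(w_-)$. Choose $\delta_0>0$ such that $w_-+2\delta_0<\min\{f(v_r),f(v_s)\}$, and let $\I'=\{w\in\I:w\le w_-+\delta_0\}$. For $w\in\I'$, the \emph{latency} $T(w)$ is the time taken to reach the section from $(v_r,w)$. On $[0,T]$,
\begin{equation}
u>0,\qquad u\ge c\ \text{ wherever }\ g\ge-A/2 .
\label{upos}
\end{equation}
The second property holds because, on this part of the singular trajectory, $u$ is positive off the left branch and $g\le-A$ on that branch. The first follows because $u(0)>0$ and $\dot u=-\ep g>0$ at any zero of $u$.

We can thus write the orbit as a graph $W(v;w)$ over $[v_r,v_s]$. The quantity $h=\gamma u-g=\gamma(v)f(v)-b(v)$ depends only on $v$, and $h(a_-)=A$. We have
\begin{equation}
\partial_vW=\ep g/u=\ep(\gamma-h/u)\le C\ep .
\label{graph}
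\end{equation}
Let $t(v)=\int_{v_r}^vdv/u$, $P=\partial_wW$ and $Q=\ep\,\partial_wt(v)$. Since $\partial_wu=-P$ at fixed $v$,
\begin{equation}
P=\exp\Big(-\ep\int_{v_r}^v\frac{h}{u^2}\,dv\Big),\quad
Q=\ep\int_{v_r}^v\frac{P}{u^2}\,dv .
\label{PQ}
\end{equation}
The chain rule gives, for $t\le T$,
\begin{equation}
\ep\xi=-uQ,\qquad \eta=P-gQ .
\label{before}
\end{equation}
We write $P_s,Q_s$ for the values at $v_s$. Note that $\ep T'=Q_s>0$, so the latency is increasing.

\begin{lemma}\label{fold}
Let $w\in\I'$ and $v_r\le v\le v'\le v_s$.

(i) Both $\log[P(v')/P(v)]$ and its $w$-derivative are at most $C\ep$.

(ii) $Q\le C$, $|1-P|\le CQ$ and $P+Q\asymp1$. Moreover, $R\asymp1$ on $[0,T]$.

(iii) If $w\le w_-+o(1)$, then $P+AQ=1+o(1)$ uniformly in $v$. For each $\delta>0$, the time spent in $|v-a_-|\ge\delta$ before $T$ is bounded.
\end{lemma}

\begin{proof}
By (\ref{upos}), $u\ge c$ wherever $h\le A/2$. The two quantities in (i) are $-\ep\int_v^{v'}hu^{-2}$ and $-2\ep\int_v^{v'}hPu^{-3}$, so (i) follows.

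Next, $1-P=\int h\,dQ$, and $dQ$ has mass $O(\ep)$ on $\{h\le A/2\}$. This gives the first three claims of (ii). If $g\le-A/2$, then $\eta\ge P+AQ/2\ge c$. Otherwise $u\ge c$, and Eq. (\ref{before}) again gives $R\asymp P+Q$.

In (iii), Eq. (\ref{graph}) gives $u\ge f(v)-w_--o(1)$, which is bounded below on $|v-a_-|\ge\delta$. The time spent in this set is therefore bounded, and its $dQ$-mass is $O(\ep)$. Since $h(a_-)=A$, we obtain $1-P=AQ+o(1)$.
\end{proof}

\subsection{Motion along the outer branches}

\begin{lemma}\label{land}
Fix $\delta>0$. Start a solution either at $(v_r,w)$ with $w\ge w_-+\delta$, or at a point $(v_s,w)$ where one of the above orbits meets the section. Use the sign $-$ in the first case and $+$ in the second. Let $(\tilde\xi,\tilde\eta)$ solve Eq. (\ref{var}) with initial value $(0,1)$. Then $\tilde\eta=1+O(\ep t)$ for $t\le c/\ep$, and for all $t\ge0$,
\begin{equation}
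\tilde\eta(t)=\beta(w)g(t)+O\big(\e^{-c\min(t,1/\ep)}\big).
\label{phase}
\end{equation}
Here $\beta=1/F_\pm(w)+o(1)$ and $|\beta'|\le C$. The constants may depend on $\delta$.
\end{lemma}

\begin{proof}
Up to a time $t_*=c/\ep$, the solution stays in a region where $f$ is $C^2$, $f'\le-c$ and $|g|\ge c$. There $|\tilde\xi(t)|\le C\sup_{s\le t}|\tilde\eta(s)|$. Gronwall's inequality shows that $\tilde\xi,\tilde\eta$ are bounded and $\tilde\eta=1+O(\ep t)$.

The Wronskian $\omega=u\tilde\eta-\ep g\tilde\xi$ equals $u(0)\exp\int_0^t(f'-\ep\gamma)$. Using (R3) for $t\ge t_*$, we get $|\omega|\le C\e^{-ct}$ for all $t$. On $[0,t_*]$ the derivative of $\tilde\eta/g$ is $-g_v\omega/g^2$. Hence Eq. (\ref{phase}) holds there with
\[
\beta=\frac{\tilde\eta(t_*)}{g(t_*)}=\frac1{g(0)}-\int_0^{t_*}\frac{g_v\omega}{g^2}\,dt .
\]
The $w$-derivative of the integrand is $O((1+t)\e^{-ct})$, so $|\beta'|\le C$. Evaluating Eq. (\ref{phase}) at $t=\ep^{-1/2}$ gives $\beta F_\pm(w)=1+o(1)$.

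For $t\ge t_*$, let $X=(u,\ep g)$ and $Z=(\tilde\xi,\tilde\eta)-\beta X/\ep$. Both solve Eq. (\ref{var}), and $Z(t_*)=(-\omega/(\ep g),0)$ is exponentially small in $1/\ep$. Write $Z=\alpha X+Z^\perp$ with $Z^\perp\perp X$. By (R1), $|X|\ge c\ep$, so $|Z^\perp|=|\omega|/|X|\le C\ep^{-1}\e^{-ct}$. If $\mathsf J$ is the matrix of Eq. (\ref{var}), then
\[
\dot\alpha\,|X|^2=\langle\mathsf JZ^\perp,X\rangle+\langle Z^\perp,\mathsf JX\rangle .
\]
Thus $|\dot\alpha|\le C\ep^{-2}\e^{-ct}$, and $Z=O(\e^{-c/\ep})$ for all $t\ge t_*$.
\end{proof}

By Eq. (\ref{before}), the tangent vector at time $T$ is $P_s(0,1)-Q_s(u/\ep,g)$. For $w\in\I'$ and $t=T+s\ge T$, linearity gives
\begin{align}
\eta(t)&=P_s\tilde\eta(s)-Q_sg(t)\nonumber\\
&=M(w)g(t)+O\big(\e^{-c\min(s,1/\ep)}\big),
\label{after}
\end{align}
where $M=P_s\beta-Q_s$ and $\beta$ is evaluated at $W(v_s;w)$. For $w\notin\I'$, Lemma \ref{land} applies directly. In particular,
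\begin{equation}
|\eta(t)|\le C\quad\text{for all }t\ge0,\ w\in\I .
\label{bounded}
\end{equation}

\subsection{Contribution of the critical points}

The multiplier $M$ has a zero, near which $\log|\eta|$ is very negative. The following bound allows us to pass to the limit in Eq. (\ref{lam}).

\begin{proposition}\label{UI}
For each $\rho_0>0$, the moment $\E_\pi\log^2|\eta(\tau)|$ is bounded uniformly for small $\ep$ and $\rho_0\ep\le r\le1$.
\end{proposition}

\begin{proof}
Constants may depend on $\rho_0$. We first show that an interval $J$ of length $\ep l$ satisfies
\begin{equation}
\pi(J)\le Cr\big(l+\sqrt l\,\big).
\label{ball}
\end{equation}
Split the time axis at the zeros of $g$. On each piece $w(t)$ is monotone. By (R1), $|\dot g|\ge c$ wherever $|g|$ is small. Hence $|g|\ge c\min(1,d)$ at distance $d$ from the ends of a piece, and the piece spends time at most $C(l+\sqrt l)$ in $J$. Summing with the weight $r\e^{-rt}$ and using (R2) bounds $\Pb(\Phi_\tau(w)\in J)$ by the right side of (\ref{ball}), uniformly in $w$. Stationarity gives (\ref{ball}).

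Next we show that $M$ is rarely small. On $\I'$ put
\[
q=\frac{Q_s}{P_s}=\ep\int_{v_r}^{v_s}\frac{P(v)}{P_s}\frac{dv}{u^2},\qquad \chi=q-\beta ,
\]
so that $M=-P_s\chi$. Here $\beta\asymp1$, and its $w$-derivative is bounded. Suppose that $|\chi|\le\frac12\min\beta$. Then $q\asymp1$, and Lemma \ref{fold} gives $P\asymp1$ on all of $[v_r,v_s]$. Hence $\int u^{-2}\asymp1/\ep$. Two applications of the Cauchy--Schwarz inequality yield
\[
T=\int u^{-1}\le\frac C{\sqrt\ep},\qquad \int u^{-3}\ge\frac c{\ep^2T}.
\]
Differentiating $q$ and using Lemma \ref{fold}(i), we obtain
\[
\chi'\ge c\ep\int u^{-3}-C\ge\frac{c}{\ep T}.
\]
So $\chi$ is increasing wherever it is small. For small $\delta$ the set $J=\{|\chi|\le\delta\}$ is therefore an interval, of length at most $C\delta\ep T_J$, where $T_J=\max_JT\ge c$. Since $\ep T'\le C$, we have $T\ge T_J/2$ on $J$. By (\ref{ball}),
\[
\Pb(w\in J,\ \tau>T)\le C\sqrt\delta\,rT_J\,\e^{-rT_J/2}\le C\sqrt\delta .
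\]
If $|M|$ is small, then $P_s\ge c$ by Lemma \ref{fold}(ii), and so $|\chi|\le C|M|$. Thus $\log|M|$, restricted to the event $\{w\in\I',\tau>T\}$, has bounded moments of all orders.

Finally, for $w\in\I'$ and $t=T+s>T$, we claim that
\begin{align}
\big|\log|\eta|\big|\le{}&C(1+\ep t)\big(1+\big|\log|Mg|\big|\big)\nonumber\\
&+\big|\log|\sin\phi|\big| .
\label{pointwise}
\end{align}
This is clear if the error in Eq. (\ref{after}) is at most $|Mg|/2$. Otherwise $\min(s,1/\ep)\le C(1+|\log|Mg||)$. The claim then follows from $|\log R|\le C(1+s)$ and $s\le(1+\ep s)\min(s,1/\ep)$. For $w\notin\I'$ the same bound holds for all $t$, with $M$ replaced by $\beta$ and $|\beta|\asymp1$. For $w\in\I'$ and $t\le T$, Lemma \ref{fold}(ii) gives $|\log|\eta||\le C+|\log|\sin\phi||$.

Lemma \ref{angle} bounds the moments of $\log|\sin\phi(\tau)|$. Applied to $(u/\ep,g)$, together with (R1), it also bounds those of $\log|g(\tau)|$. The moments of $\ep\tau$ are bounded, so H\"older's inequality completes the proof.
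\end{proof}

\section{Intermediate resetting regime $\ep\ll r\ll1$}

\subsection{Rescaled slow dynamics}

Introduce the variables
\[
Y=\frac{r(w-w_-)}{\ep A},\qquad \sigma=r\tau ,
\]
so that $\sigma$ is exponential with mean one. One step of the chain changes $Y$ by
\begin{equation}
\Delta=\frac1A\int_0^\sigma g(s/r)\,ds,\qquad|\Delta|\le C\sigma ,
\label{incr}
\end{equation}
where $g$ is evaluated along the solution. In this section $r\to0$ and $r/\ep\to\infty$, so $w$ changes by $o(1)$ in a time $O(1/r)$.

Suppose that $w\to w_-$ and $rT(w)\to\Theta\in[0,\infty]$. By Lemma \ref{fold}(iii) and the monotonicity of $v$, we have $g(s/r)\to-A$ for $0<s<\Theta$. Attraction to the right branch gives $g(s/r)\to B$ for $s>\Theta$. Hence
\begin{align}
\Delta&\to-\min(\sigma,\Theta)+\theta(\sigma-\Theta)_+,\label{step}\\
\E_w\Delta&\to\mathcal D(\Theta):=(1+\theta)\e^{-\Theta}-1 .\nonumber
\end{align}
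If instead $w$ tends to a limit below $w_-$, then $\E_w\Delta\to F_+/A\ge\theta$. If it tends to a limit above $w_-$, then $\E_w\Delta\to F_-/A\le-1$. Since $T$ is increasing, passing to subsequences shows the following. Whenever $\hat w\to w_-$ and $rT(\hat w)\to\Theta$,
\begin{align}
\sup_{w\ge\hat w}\E_w\Delta&\le\mathcal D(\Theta)+o(1),\nonumber\\
\inf_{w\le\hat w}\E_w\Delta&\ge\mathcal D(\Theta)-o(1).
\label{drift}
\end{align}
The drift $\mathcal D$ changes sign at $\Theta=\log(1+\theta)$.

\subsection{Asymptotics of the latency}

Let $G(z)$ be the first positive zero of the solution of
\[
\psi''(s)=(z-s)\psi(s),\quad\psi(0)=0,\quad\psi'(0)=1 .
\]
Equivalently, it is the first positive root $s$ of ${\rm Ai}(z){\rm Bi}(z-s)={\rm Bi}(z){\rm Ai}(z-s)$. The function $G$ is smooth. By Sturm comparison, $G(z)>z$ and $G(-\infty)=0$.

\begin{lemma}\label{latency}
Let $r/\ep\to\infty$ and $rL\to\kappa\in[0,\infty)$. Then $rT\to\Theta(Y)$ locally uniformly in $Y$, where
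\begin{equation}
\Theta(Y)=\begin{cases}
Y_+,&\kappa=0,\\
\kappa+(Y-\kappa_-)_+,&\text{corner},\\
\kappa\,G(Y/\kappa),&\text{quadratic, }\kappa>0,
\end{cases}
\label{Theta}
\end{equation}
and $\kappa_-=\kappa m_0/(m_0+|m_-|)$. Moreover, $AQ_s\to\Theta'(Y)$ along any sequence tending to a point $Y$ where $\Theta$ is differentiable.
\end{lemma}

\begin{proof}
Since $\partial_Y(rT)=AQ_s$ is bounded, it suffices to prove pointwise convergence of $rT$. By Lemma \ref{fold}(i) and (iii), $AQ_s$ is nondecreasing in $Y$ up to a locally uniform error $o(1)$. The last assertion then follows by bounding it between left and right difference quotients.

Put $x=v-a_-$ and $y=w(t)-w_-$. For $t\le T$ with $rt$ bounded, Lemma \ref{fold}(iii) gives
\begin{equation}
y(t)=\frac{\ep A}r\big(Y-rt+o(1)\big).
\label{yt}
\end{equation}

\emph{Corner.} Apart from a bounded time, the solution lies in a neighborhood of the fold where $f$ is piecewise linear and $-g\asymp1$. To the left of the corner, $\dot u=m_-u-\ep g$, so $u\asymp\e^{-|m_-|t}+\ep$. The corner is reached at the first time $t_c$ with $u+y=0$.

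Let $rt\to s$, with $t\le t_c$. If $s<Y$, then $y>0$, so $u+y>0$. If $s<\kappa_-$, then $u\ge\ep^{1-c}$ while $|y|=O(\ep\log(1/\ep))$, so again $u+y>0$. If $s>\max(Y,\kappa_-)$, then $u=O(\ep)$ and $-y\gg\ep$, which contradicts $u+y\ge0$. Hence $rt_c\to\max(Y,\kappa_-)$, and $c\ep\le u(t_c)\le C\ep/r$.

To the right, $\dot u=m_0u-\ep g$, so $u\asymp u(t_c)\e^{m_0(t-t_c)}$. The solution leaves the neighborhood with $u\asymp1$. Therefore
\[
r(T-t_c)=\frac r{m_0}\log\frac1{u(t_c)}+o(1)\to\kappa-\kappa_- .
\]

\emph{Quadratic fold, $\kappa=0$.} We have $v\le a_-$ while $y>0$, so $\liminf rT\ge Y_+$. If $rT>s>Y_+$, then Eqs. (\ref{yt}) and (\ref{graph}) give $u\ge cx^2+c_s\ep/r$ on $[s/r,T]$. It follows that $rT-s=O((r^3/\ep)^{1/2})=o(1)$.

\emph{Quadratic fold, $\kappa>0$.} Use the standard fold scaling \cite{MR} $t=Ls$, $x=\hat x/(kL)$, $y=\ep ALz$. The initial value of $z$ tends to $Y/\kappa$. On bounded sets the equations converge to $\hat x'=\hat x^2-z$, $z'=-1$. For large $K$, Eq. (\ref{graph}) gives $u\ge cx^2$ where $|\hat x|\ge K$. The scaled time spent there, and the corresponding change in $z$, are $O(1/K)$. Letting $\ep\to0$ and then $K\to\infty$, we see that $T/L$ tends to the time the limiting solution takes to go from $-\infty$ to $+\infty$. The substitution $\hat x=-\psi'/\psi$ identifies this time as $G(Y/\kappa)$.
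\end{proof}

\subsection{NESS and Lyapunov exponent}

We now prove the limits in Theorem \ref{main}(b)--(d). In each case,
\[
\Theta(-\infty)<\log(1+\theta)<\Theta(+\infty).
\]
By (\ref{drift}) there is $K$ such that $Y\,\E_w\Delta\le-c|Y|$ whenever $|Y|\ge K$, with constants depending on $\kappa$. Stationarity gives $2\E_\pi[Y\Delta]+\E_\pi\Delta^2=0$, so $\E_\pi|Y|$ is bounded.

The laws of $Y$ are therefore tight. By (\ref{step}) and Lemma \ref{latency}, every limit point $\mu$ is stationary for the random map
\begin{equation}
Y\mapsto Y-\min(\sigma,\Theta(Y))+\theta\,(\sigma-\Theta(Y))_+ .
\label{limitmap}
\end{equation}
The transition law from $Y$ has a density that is positive on $(Y,\infty)$. Every stationary law thus has a density that is positive on a right half-line. No two of them are mutually singular, so $\mu$ is unique and the rescaled NESS converges to it.

Equations (\ref{before}) and (\ref{after}), together with Lemmas \ref{fold}(iii) and \ref{land}, give
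\[
\eta(\tau)=1-(A+g(\tau))\,Q+o(1),
\]
where $Q=Q_s$ if $\tau>T$. Hence $\eta(\tau)$ converges in distribution to $1-(1+\theta)\Theta'(Y){\bf 1}_{\{\sigma>\Theta(Y)\}}$ with $Y\sim\mu$. Proposition \ref{UI} shows that this limit has no atom at zero and that the logarithms are uniformly integrable. We conclude that
\begin{equation}
\frac\lambda r\to\int\e^{-\Theta(Y)}\log\big|1-(1+\theta)\Theta'(Y)\big|\,\mu(dY).
\label{Lambda}
\end{equation}
This proves the limit in (d).

In cases (b) and (c), shift $Y$ so that $\Theta(Y)=\kappa+Y_+$. Then $Y-\Theta(Y)\le0$, and the density $p$ of $\mu$ satisfies
\[
p(z)=\int_z^\infty p(y)\e^{z-y}dy+C_1\e^{-z/\theta},\qquad z>0,
\]
for some constant $C_1$. The two terms come from intervals without and with a jump. The integral tends to zero at infinity, and by this equation its derivative is $-C_1\e^{-z/\theta}$. Hence $p(z)$ is proportional to $\e^{-z/\theta}$ on $z>0$. With $\mu_+=\mu(Y>0)$, we obtain
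\[
\int_{Y>0}\e^{-\Theta}d\mu=\frac{\mu_+\e^{-\kappa}}{1+\theta}.
\]
Since $\mu$ has a finite first moment, its mean drift vanishes. That is,
\[
(1-\mu_+)\e^{-\kappa}+\frac{\mu_+\e^{-\kappa}}{1+\theta}=\frac1{1+\theta},
\]
which gives $\mu_+=(1+\theta-\e^\kappa)/\theta$. The logarithm in Eq. (\ref{Lambda}) equals $\log\theta$ for $Y>0$ and zero for $Y<0$. This proves Eq. (\ref{corner}), and the case $\kappa=0$ is part (b).

In case (b) we have $\mu_+=1$, so the NESS of $w-w_-$ is asymptotically exponential with mean $\ep B/r$. The slow variable is thus nearly constant even when the motion is chaotic.

\section{Fast resetting regime}

We next prove that $\lambda<0$ in the remaining cases of Theorem \ref{main}(c) and (d). After passing to a subsequence, one of the following holds:

(i) $r\ge r_0>0$;

(ii) $r\to0$ at a corner, and $\liminf rL>\log(1+\theta)$;

(iii) $r\to0$ at a quadratic fold, and $r^3/\ep\to\infty$.

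\noindent Constants may depend on the sequence. We shall choose a bounded $d=d(\ep)>0$ such that $N:=rd/\ep\to\infty$ and
\begin{equation}
\sup_{w\ge w_--2d}\E_w\Delta\le-c,\qquad\sup_{w\le w_--d}Q_s\to0 .
\label{choice}
\end{equation}

In case (i), take $d$ to be a small constant. When $\ep=0$, a solution starting with $w\ge w_-$ has $g\le-A$ for all time. Given $\bar t$, continuity therefore gives $g\le-A/2$ on $[0,\bar t\,]$ for $w\ge w_--2d$, provided that $d$ and $\ep$ are small. By Eq. (\ref{incr}),
\[
\E_w\Delta\le-\tfrac12+C\e^{-r_0\bar t},
\]
which is negative for large $\bar t$. Also $Q_s=O(\ep)$ for $w\le w_--d$.

In case (ii), take $d=\ep^\alpha$, where $\alpha<1$ and $\alpha\liminf rL>\log(1+\theta)$. In case (iii), take $d=\nu r^2$ with $\nu$ a small constant. Consider $w=w_--d'$ with $d'\ge d$. Equation (\ref{graph}) gives $u\ge\frac12(f(v)-w_-+d')$. Thus $T=O(\log(1/\ep))$ in case (ii) and $T=O(d'^{-1/2})$ in case (iii). In both cases $\ep T=o(d')$, so that
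\[
u=(1+o(1))(f(v)-w_-+d'),\quad Q_s\le\frac{C\ep T}{d'}\to0 .
\]
Integration gives $T(w_--2d)=(\alpha+o(1))L$ in case (ii). In case (iii) it gives
\begin{equation}
T\asymp d'^{-1/2},\qquad Q_s\asymp\ep\,d'^{-3/2},
\label{quad}
\end{equation}
with constants independent of $\nu$. For small $\nu$ we thus have $\liminf rT(w_--2d)>\log(1+\theta)$ in both cases, and (\ref{choice}) follows from (\ref{drift}).

Let $U=\exp[\zeta r(w-w_-+2d)/(\ep A)]$ with a small constant $\zeta>0$. By (\ref{incr}) and (\ref{choice}), $\E_w\e^{\zeta\Delta}$ is at most $1-c$ where $U\ge1$, and is bounded elsewhere. Stationarity gives $\E_\pi U\le(1-c)\E_\pi U+C$. Markov's inequality then yields
\begin{equation}
\pi(w>w_--d)\le C\e^{-cN}.
\label{tail}
\end{equation}

For $w\le w_--d$ we have $Q=o(1)$ and $P=1+o(1)$. By Eqs. (\ref{before}) and (\ref{after}) and Lemma \ref{land}, $\eta>0$ on $[0,c_1/\ep]$ for some $c_1>0$. On this interval Eq. (\ref{var}) gives $\xi\le0$, and hence $\dot\eta\le-c\ep\eta$. On the event that $w>w_--d$ or $\tau>c_1/\ep$, we use the bound (\ref{bounded}). Since $N=O(r/\ep)$, the result is
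\[
\lambda/r\le-c\ep/r+C\e^{-cN}.
\]
This is negative in case (i), where $N\asymp r/\ep$, and in case (ii), where $N\ge\ep^{-c}$.

In case (iii), $N$ may grow slowly and we need more contraction. Let $\hat w=w_--Kr^2$ with $K$ large. By (\ref{quad}) and (\ref{drift}), $\E_w\Delta\ge c$ for $w\le\hat w$. The drift is bounded and has mean zero under $\pi$, so $\pi(w>\hat w)\ge c$. By (\ref{tail}), the interval $(\hat w,w_--d]$ also has probability at least $c$. On it, $T\asymp1/r$ and $Q_s\asymp1/N\gg\ep$. Since $g\ge c$ at the section,
\[
\eta(T)=P_s-gQ_s\le1+C\ep-cQ_s\le1-c/N .
\]
The event $T<\tau\le c_1/\ep$ has conditional probability at least $c$, and on it $0<\eta(\tau)\le\eta(T)$. Therefore
\[
\lambda/r\le-c/N+C\e^{-cN}<0 .
\]
This completes the proof of parts (c) and (d).

\section{Slow resetting regime $r=O(\ep)$}

It remains to prove part (a), where $r/\ep\to\rho$. The maps $\Phi_{\sigma/r}$ converge uniformly in $w$, and locally uniformly in $\sigma$, to the continuous maps defined by the singular trajectory. Every limit point of $\pi$ is therefore stationary for the singular chain. Each transition law of that chain has a density that is positive on $(w_-,w_+)$, so its stationary law is unique.

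To identify this law, consider the switching process of Ref.~\onlinecite{SB}. It moves with velocity $F_\pm$, changes branch at the folds, and is sent to the left branch at rate $\rho$. Its stationary equations are
\[
(F_+p_+)'=-\rho p_+,\qquad(F_-p_-)'=\rho p_+,
\]
with $F_+p_++F_-p_-=0$ at $w_\pm$. They are solved by Eq. (\ref{ppm}). Because the resets are Poissonian, $p_\pm$ is also the stationary law of the branch and position just before a reset. Hence $\pi$ converges to the law with density $p_++p_-$.

Let an interval start at $w>w_-$ and end, in the singular limit, at $w'$ on branch $i$. Unless it ends at a jump time, Lemma \ref{land} gives $\eta(\tau)\to F_i(w')/F_-(w)$. In the stationary state, $w$ and $w'$ have the same law. Proposition \ref{UI} therefore yields
\begin{align*}
\frac\lambda r&\to\E\log|F_i(w')|-\E\log|F_-(w)|\\
&=\E\log\Big|\frac{F_i(w')}{F_-(w')}\Big| ,
\end{align*}
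which is Eq. (\ref{slow}). This completes the proof of Theorem \ref{main}.

As $\rho\to0$, the limit (\ref{slow}) tends to a positive multiple of
\[
\int_{w_-}^{w_+}\log\frac{F_+}{|F_-|}\,\frac{dw}{F_+}
<\int_{w_-}^{w_+}\frac{dw}{|F_-|}-\int_{w_-}^{w_+}\frac{dw}{F_+},
\]
where we used $\log x\le x-1$. For a reflection-symmetric model, the right side is zero and $\theta>1$. For small $\ep$, such a model therefore passes from synchronization to chaos and back to synchronization as $r$ increases.

\section{Persistence under weak diffusion}

Finally, add white noise of diffusivity $D$ to the fast equation of the McKean model on the whole plane, as in Ref.~\onlinecite{SB}. For a stationary law $\pi_D$ of the chain, define $\lambda_D=r\,\E_{\pi_D}\log|\eta(\tau)|$. Here $\eta$ solves Eq. (\ref{var}) along the noisy trajectory, so $\lambda_D$ describes copies that share both the resets and the noise.

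\begin{proposition}
For the McKean model under (H1)--(H3), fix a small $\ep$ and any $r>0$. Stationary laws $\pi_D$ exist, and for any choice of them $\lambda_D\to\lambda$ as $D\to0$.
\end{proposition}

\begin{proof}
Let $H=\frac12\ep(v-v_r)^2+\frac12w^2$. Between resets, the generator applied to $H$ is
\[
\ep\big[(v-v_r)f(v)+v_rw-\gamma w^2+D\big]\le C-cH ,
\]
uniformly for bounded $D$, with constants depending on $\ep$. Hence $\E[w_1^2|w_0]\le rw_0^2/(r+c)+C$. The chain is Feller, so stationary laws exist and are tight as $D\to0$. Their limit points are stationary for $D=0$. When $D=0$, the interval $\I$ is absorbing, and a run of short intervals reaches it from every point. Thus $\pi_D\to\pi$.

On bounded time intervals, the noisy solution converges to the deterministic one as $D\to0$ and the initial points converge. The deterministic solution spends zero time at the corners, so $\eta$ converges as well. Lemma \ref{angle} holds for each noise path and bounds the second moment of $\log|\eta(\tau)|$, uniformly in $D$ and $w$. The expectations therefore converge.
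\end{proof}

\section{Discussion}

We have shown that a chaotic phase separates the switching and averaging regimes of Refs.~\onlinecite{B,SB}, provided that $\ep$ is small and the oscillator is reset to the outer side of a fold with $\theta>1$. For $r\gg\ep$ the slow variable is sharply concentrated in this phase, as averaging would suggest. Perturbations nevertheless grow at a rate of order $r$, which is much faster than the slow dynamics. Above the transition, and in particular for fixed $r$ as $\ep\to0$, the stability predicted by averaging does hold: any two trajectories starting in $\I$ synchronize almost surely.

The location of the transition depends on the shape of the fold. A corner is passed in a logarithmic time, whereas a quadratic fold takes a time of order $\ep^{-1/3}$. For $\ep^{1/3}\ll r\ll1/\log(1/\ep)$, a McKean model with $\theta>1$ is thus chaotic while an FN model with the same $\theta$ synchronizes. Smooth conductance-based models that satisfy (H1)--(H3) and have a quadratic fold share the scaling limit of the FN model. A natural experimental test would be to replay one sequence of hyperpolarizing resets and compare spike times across trials.

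Several questions remain open. At a quadratic fold we have determined the scale of the transition and the limiting exponent, but we have not shown that this limit changes sign only once. The results are asymptotic, and we give no rate of convergence; corrections to Eq. (\ref{rc}) may be substantial at moderate $\ep$. The treatment of diffusion does not quantify how much noise the chaotic phase tolerates. Resetting to the middle branch, the excitable regime, and models with several slow variables lie outside our assumptions.

\section*{Data availability}
\noindent The results are analytical and use no data.

\begin{thebibliography}{99}
\bibitem{EM} M. R. Evans and S. N. Majumdar, ``Diffusion with stochastic resetting,'' Phys. Rev. Lett. {\bf 106}, 160601 (2011).
\bibitem{EMS} M. R. Evans, S. N. Majumdar and G. Schehr, ``Stochastic resetting and applications,'' J. Phys. A {\bf 53}, 193001 (2020).
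\bibitem{AK} C. Aron and M. Kulkarni, ``Control of spatiotemporal chaos by stochastic resetting,'' arXiv:2412.21043.
\bibitem{LCA} C. Li, L. Chen and K. Aihara, ``Transient resetting: a novel mechanism for synchrony and its biological examples,'' PLoS Comput. Biol. {\bf 2}, e103 (2006).
\bibitem{SG} M. Sarkar and S. Gupta, ``Synchronization in the Kuramoto model in presence of stochastic resetting,'' arXiv:2203.00339.
\bibitem{MCG} R. Majumder, R. Chattopadhyay and S. Gupta, ``Kuramoto model subject to subsystem resetting: how resetting a part of the system may synchronize the whole of it,'' arXiv:2402.14921.
\bibitem{B} P. C. Bressloff, ``Slow-fast systems with stochastic resetting,'' arXiv:2503.07585.
\bibitem{SB} J. Swaby and P. C. Bressloff, ``Slow--fast dynamics of the McKean model with stochastic resetting and diffusion,'' arXiv:2609.31153.
\bibitem{McK} H. P. McKean, ``Nagumo's equation,'' Adv. Math. {\bf 4}, 209 (1970).
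\bibitem{TMC} Y. S. Tang, A. I. Mees and L. O. Chua, ``Synchronization and chaos,'' IEEE Trans. Circuits Syst. {\bf 30}, 620 (1983).
\bibitem{Deane} J. H. B. Deane, ``Chaos in a current-mode controlled boost dc-dc converter,'' IEEE Trans. Circuits Syst. I {\bf 39}, 680 (1992).
\bibitem{SK} D. Somers and N. Kopell, ``Rapid synchronization through fast threshold modulation,'' Biol. Cybern. {\bf 68}, 393 (1993).
\bibitem{Izh} E. M. Izhikevich, ``Phase equations for relaxation oscillators,'' SIAM J. Appl. Math. {\bf 60}, 1789 (2000).
\bibitem{Nakao} H. Nakao, K. Arai, K. Nagai, Y. Tsubo and Y. Kuramoto, ``Synchrony of limit-cycle oscillators induced by random external impulses,'' Phys. Rev. E {\bf 72}, 026220 (2005).
\bibitem{AN} K. Arai and H. Nakao, ``Phase coherence in an ensemble of uncoupled limit-cycle oscillators receiving common Poisson impulses,'' Phys. Rev. E {\bf 77}, 036218 (2008).
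\bibitem{GWY} J. Guckenheimer, M. Wechselberger and L.-S. Young, ``Chaotic attractors of relaxation oscillators,'' Nonlinearity {\bf 19}, 701 (2006).
\bibitem{CE} D. Chemnitz and M. Engel, ``Positive Lyapunov exponent in the Hopf normal form with additive noise,'' Commun. Math. Phys. {\bf 402}, 1807 (2023).
\bibitem{BCLR} M. Breden, H. Chu, J. S. W. Lamb and M. Rasmussen, ``Rigorous enclosure of Lyapunov exponents of stochastic flows,'' arXiv:2411.07064.
\bibitem{ML} C. Morris and H. Lecar, ``Voltage oscillations in the barnacle giant muscle fiber,'' Biophys. J. {\bf 35}, 193 (1981).
\bibitem{MR} E. F. Mishchenko and N. Kh. Rozov, \emph{Differential Equations with Small Parameters and Relaxation Oscillations} (Plenum, New York, 1980).
\bibitem{Bax} P. H. Baxendale, ``Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms,'' in \emph{Spatial Stochastic Processes} (Birkh\"auser, Boston, 1991).
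\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press, 2009), Chaps. 16 and 17.
\end{thebibliography}

\end{document}
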